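# Dykstra's Algorithm and the Storage Threshold for Linear Convergence of Stable Projection Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman's optimization method keeps one number per linear constraint. Its nonlinear extension, Dykstra's algorithm with Bregman projections, can be run with $(m-1)n$ numbers for $m$ convex sets in $\mathbb R^n$. Let $2\le m<n$, and let the Bregman function be $C^3$ with positive definite Hessian on some ball. We exhibit a class of $C^2$-small perturbations of $m$ balls on which Dykstra's algorithm converges linearly, but no uniformly Lipschitz projection method with a bounded state of smaller dimension does. The method may be nonlinear and time-dependent. On a suitable fixed problem, its error after $k$ projections is eventually at least $\exp(-O((k\log k)^{2/3}))$. If the Lipschitz constants may grow like $\exp(O(k^\beta))$, $0\le\beta\le1$, the exponent $2/3$ of $k$ becomes $(2+\beta)/3$. These exponents are sharp when $m\ge6$.

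*Keywords:* Bregman projection, Dykstra's algorithm, lower bound, storage

*Mathematics Subject Classification:* 90C25, 90C60, 65K05

## 1. Introduction

Dykstra's algorithm [9, 5] computes the projection onto an intersection of closed convex sets from projections onto the individual sets. Censor and Reich [8] and Bauschke and Lewis [2] developed a version with Bregman projections. Bregman, Censor and Reich [7] then identified that version as the extension of Bregman's row-action method [6] from linear inequalities to the problem

$$\min f(x),\qquad x\in C=C_1\cap\dots\cap C_m\subseteq\mathbb R^n. \tag{1.1}$$

They proved convergence under almost cyclic control and a constraint qualification. They also interpreted the algorithm as maintaining one supporting half-space for each set.

The extension has a cost in storage. In Bregman's method the normals are part of the data, and only their multipliers change. In the nonlinear extension the normals themselves must be remembered. After redundant quantities are removed, $(m-1)n$ numbers pass from each step to the next. We ask whether some other method could do as well with fewer.

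Convergence alone needs little storage. In the Euclidean case, Halpern's iteration solves (1.1) with a single stored vector; see Bauschke [1]. The lower bounds of Ryu [16] and of Malitsky and Tam [11] do not settle the question either, since they concern fixed-point schemes with constant linear coefficients for general monotone operators.

We show that the storage is needed for the *rate*. Suppose that $2\le m<n$ and that $f$ satisfies the local smoothness condition **A** below. We consider methods whose operations between projections are arbitrary time-dependent maps, subject to a bound $\exp(O(k^\beta))$ on their Lipschitz constants and on the size of the state. On a $C^2$-neighborhood of a system of $m$ balls, the following statements hold.

* Dykstra's algorithm has $\beta=0$, stores $(m-1)n$ numbers, and converges linearly.
* Every method that stores fewer numbers has error at least $\exp(-k^{(2+\beta)/3+o(1)})$ on some problem. For $\beta<1$, saving even one number therefore rules out linear convergence.
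* For each $\beta\in[0,1]$, an error $O(\exp(-ck^{(2+\beta)/3}))$ is attainable with $3n+2m$ numbers. This is fewer than $(m-1)n$ when $m\ge6$.

Section 2 defines the problems and methods and treats Dykstra's algorithm. The lower bound is proved in Section 3 and its sharpness in Section 4. Section 5 compares the results with earlier work and describes their limits.

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{bd}$ for the boundary, and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. *Linear convergence* means an error $O(e^{-ck})$ with $c>0$. Throughout, $2\le m<n$ and $d=(m-1)n$.

## 2. The methods and preliminary results

Let $f$ satisfy the standing assumptions of [7, Section 2]: it is a Bregman function of Legendre type with a minimizer $x^0\in\operatorname{int}(\operatorname{dom}f)$. We add one condition.

**A** There is a closed ball $\Omega\subset\operatorname{int}(\operatorname{dom}f)$, with center $\bar x$, such that $\nabla f(\bar x)\ne0$ and $f$ is $C^3$ with positive definite Hessian on a neighborhood of $\Omega$.

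This holds for $\frac12\|x\|^2$, for the negative Shannon entropy, and for all the other functions in [7, Examples 2.1–2.3].

Choose linearly independent vectors $\bar a_1,\dots,\bar a_m$ with sum $-\nabla f(\bar x)$, and put

$$G_{z,b}(y)=\langle b,y-z\rangle+\tfrac\kappa2\|y-z\|^2,\qquad \bar g_i=G_{\bar x,\bar a_i}.$$

Fix $\kappa$ so large that the balls $\{\bar g_i\le0\}$ lie in the interior of $\Omega$.

Let $\mathcal P$ consist of the tuples $g=(g_1,\dots,g_m)$ of $C^2$ functions on $\mathbb R^n$ such that $g_i-\bar g_i$ and its first and second derivatives are bounded by $\varepsilon$. We identify $g$ with problem (1.1) for $C_i=\{g_i\le0\}$. Its solution is denoted by $x^*$, and $N_i=\nabla g_i/\|\nabla g_i\|$.

The number $\varepsilon>0$ is fixed and sufficiently small. The letter $K$ and the symbol $O(\cdot)$ indicate constants that may change from line to line. Unless stated otherwise, they do not depend on $\varepsilon$, on $g$, or on the method.

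The sets are accessed through the subproblem of [7, (2.4)]:

$$P_i(q)=\operatorname*{argmin}_{x\in C_i}\,\{f(x)-\langle q,x\rangle\}.$$

For $q=\nabla f(z)$ this is the Bregman projection of $z$. We call $a=q-\nabla f(P_i(q))$ the *correction*.

**Lemma 2.1.** *The following statements hold on $\mathcal P$.*

(i) *Each $g_i$ is strongly convex, $C_i\subset\Omega$, and $\|\nabla g_i\|\ge1/K$ on $\operatorname{bd}C_i$. The set $C$ contains a ball independent of $g$.*

(ii) *We have $g_i(x^*)=0$ for all $i$, and $\nabla f(x^*)+\sum_i\lambda_i^*N_i(x^*)=0$, where $x^*=\bar x+O(\varepsilon)$ and $\lambda_i^*=\|\bar a_i\|+O(\varepsilon)$.*

(iii) *$P_i$ is $K$-Lipschitz. A point $p\in C_i$ equals $P_i(q)$ if and only if $q-\nabla f(p)=t\nabla g_i(p)$ for some $t\ge0$ with $tg_i(p)=0$.*

(iv) *If $g,g'\in\mathcal P$ and $|g_i-g_i'|\le\alpha$, then*

$$\|P_i(q)-P_i'(q)\|\le K\big(\sqrt{\alpha\|a\|}+\alpha\big),\qquad a=q-\nabla f(P_i(q)).$$

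*Proof.* By linear independence, there is a point at which all the $\bar g_i$ are negative. Also $\|\nabla\bar g_i\|^2=\|\bar a_i\|^2+2\kappa\bar g_i$. These facts give (i) for small $\varepsilon$.

For (ii), consider the map $(x,t)\mapsto(\nabla f(x)+\sum_it_i\nabla g_i(x),(g_i(x))_i)$. When $g=\bar g$, it vanishes at $(\bar x,\mathbf 1)$ and has a nonsingular Jacobian there. Replacing $\bar g$ by $g$ changes it locally by $O(\varepsilon)$ in $C^1$. By the inverse function theorem it has a zero within $O(\varepsilon)$ of $(\bar x,\mathbf 1)$, and this zero satisfies the optimality conditions for (1.1).

Statement (iii) follows from the strong convexity of $f$ on $\Omega$ and Slater's condition.

For (iv), let $p,p'$ be the two projections, with corrections $a,a'$ and multipliers $t,t'$. By (i), $t\le K\|a\|$ and $t'\le K\|a'\|\le K(\|a\|+\|p-p'\|)$. Convexity gives

$$K^{-1}\|p-p'\|^2\le\langle a,p'-p\rangle+\langle a',p-p'\rangle\le tg_i(p')+t'g_i'(p)\le K\alpha(\|a\|+\|p-p'\|),$$

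which implies the claim. □

**Definition 2.2.** A *projection method* consists of indices $i_k\in\{1,\dots,m\}$, sets $S_k\subseteq\mathbb R^{M_k}$, and maps

$$Q_k:S_k\to\mathbb R^n,\qquad U_k:S_k\times\Omega\to\mathbb R^{M_{k+1}}\times\mathbb R^n,\qquad k\ge0,$$

all independent of $g$. The initial state $s^0$ is fixed, so we take $M_0=0$. Step $k$ is

$$q^k=Q_k(s^k),\qquad p^k=P_{i_k}(q^k),\qquad (s^{k+1},y^k)=U_k(s^k,p^k). \tag{2.1}$$

Here $y^k$ is the current approximation of $x^*$. We require $s^k\in S_k$ for every $k$ and every $g\in\mathcal P$.

The method has *storage at most $M$* if, for some $T$, every $T$ consecutive indices include one with $M_k\le M$.

For $0\le\beta\le1$, it is *$\beta$-stable* if there is $\Lambda\ge e$ such that, with $\Lambda_k=\Lambda^{(k+1)^\beta}$, the maps $Q_k,U_k$ are $\Lambda_k$-Lipschitz and $\|s\|\le\Lambda_k$ on $S_k$.

**Remark 2.3.** An iteration may use any bounded number of projections and unlimited temporary space. Only what is carried to the next iteration is counted. The maps may depend freely on $k$, on $f$, and on the reference balls. The case $\beta=0$ means bounded states and uniformly Lipschitz maps. It allows relaxation, inertia and anchoring with bounded variable coefficients, as long as the states stay bounded.

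By [7, Lemma 2.8], Dykstra's algorithm can be written as

$$q^k=-\sum_{i\ne i_k}a_i^k,\qquad x^{k+1}=P_{i_k}(q^k),\qquad a_{i_k}^{k+1}=q^k-\nabla f(x^{k+1}), \tag{2.2}$$

with $a_i^0=0$ and $a_i^{k+1}=a_i^k$ for $i\ne i_k$. The control is *almost cyclic* if, for some $T$, every $T$ consecutive steps visit all the sets.

**Proposition 2.4.** *With almost cyclic control, (2.2) is a $0$-stable method with storage at most $d$. It converges linearly, uniformly on $\mathcal P$.*

The proof is an error-bound argument in the tradition of Luo and Tseng [10]. Wang and Pong [17] treat a much wider class of sets in the Euclidean case.

*Proof.* Let $x_i^k$ be the latest iterate obtained by projection onto $C_i$; it is irrelevant while $a_i^k=0$. Formulas (3.3) and (3.4) of [7] provide numbers $\varphi_k$, with $\varphi_0=f(x^0)$, such that

$$\varphi_{k+1}-\varphi_k\ge D_f(x^{k+1},x^k),\qquad f(y)-\varphi_k=D_f(y,x^k)+\sum_i\langle a_i^k,x_i^k-y\rangle \tag{2.3}$$

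for $y\in C$. Every term in the last sum is nonnegative.

Take for $y$ the center of the ball in Lemma 2.1(i), and let $\rho$ be its radius. Then $\rho\|a_i^k\|\le\langle a_i^k,x_i^k-y\rangle\le f(y)-\varphi_0$. Hence the states $s^k=(a_i^k)_{i\ne i_k}$ are bounded. With $y^k=x^{k+1}$, the first assertion follows from (2.2).

Fix $k>T$ and drop the superscript $k$. Put

$$\Delta_k=f(x^*)-\varphi_k,\qquad R=\sum_{l=k-T}^{k-1}\|x^{l+1}-x^l\|,\qquad a_i^*=\lambda_i^*N_i(x^*).$$

Then $\|x_i-x\|\le R$, and $a_i=\|a_i\|N_i(x^*)+O(\|x_i-x^*\|)$. Moreover, $\sum_i(a_i-a_i^*)=\nabla f(x^*)-\nabla f(x)$. The uniform linear independence of the $N_i(x^*)$ therefore gives

$$\sum_i\|a_i-a_i^*\|\le K(\|x-x^*\|+R)\le K(\sqrt{\Delta_k}+R).$$

Using (2.3) and $\langle a_i^*,x_i-x^*\rangle\le0$, we obtain

$$\begin{aligned}\Delta_k&\le\langle\nabla f(x)-\nabla f(x^*),x-x^*\rangle+\sum_i\langle a_i-a_i^*,x_i-x^*\rangle\\&=\sum_i\langle a_i-a_i^*,x_i-x\rangle\le K(\sqrt{\Delta_k}+R)R.\end{aligned}$$

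Thus $\Delta_k\le KR^2\le KT(\Delta_{k-T}-\Delta_k)$. So $\Delta_k$ decreases geometrically, and $\|x^k-x^*\|^2\le K\Delta_k$. □

## 3. The lower bound

**Theorem 3.1.** *Under the assumptions of Section 2, there is a probability distribution on $\mathcal P$ with the following property. For every $\beta\in[0,1]$ and every $\beta$-stable projection method with storage at most $(m-1)n-1$, there is a constant $A$ such that, for almost every problem,*

$$\|y^k-x^*\|\ge\exp\big(-A\,k^{(2+\beta)/3}(\log k)^{2/3}\big)\qquad\text{for all large }k. \tag{3.1}$$

*In particular, if $\beta<1$, the method almost surely fails to converge linearly.*

*Proof.* We perturb the reference balls in nested neighborhoods of the solution. To pass quickly from one neighborhood to the next, a method must produce an accurate correction, not too short, for every set. We show that a state of dimension less than $d$ cannot supply these corrections. The argument has six steps.

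**Step 1.** We construct the random problem. Put

$$\sigma=12d,\qquad r_j=((j-1)!)^{-\sigma},\qquad \delta_j=r_j/j^2,\qquad L_j=\log(1/r_j).$$

Thus $r_{j+1}=j^{-\sigma}r_j$ and $L_j\sim\sigma j\log j$. Let $j_0$ be a large integer, independent of the method.

For each *level* $j\ge j_0$, choose $\theta^j$ uniformly in the ball of radius $\delta_j$ about $0$ in $\mathbb R^n$. Choose $\zeta^j=(\zeta_2^j,\dots,\zeta_m^j)$ uniformly in $[0,\delta_j]^d$. All choices are independent.

Start from $z^{j_0}=\bar x$ and $b_i^{j_0}=\bar a_i$. Let $\Pi^j$ be the orthogonal projector onto $\{b_1^j,\dots,b_m^j\}^\perp$, and define

$$h^j=\Pi^j\theta^j+r_j(I-\Pi^j)\theta^j,\qquad z^{j+1}=z^j+h^j,\qquad b_i^{j+1}=b_i^j+\kappa h^j+\zeta_i^j. \tag{3.2}$$

The remaining vector $\zeta_1^j$ is determined by

$$\sum_{i=1}^m\zeta_i^j=\nabla f(z^j)-\nabla f(z^j+h^j)-m\kappa h^j. \tag{3.3}$$

This preserves the identity $\nabla f(z^j)+\sum_ib_i^j=0$.

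All increments at level $j$ are $O(\delta_j)$. For large $j_0$ the vectors $b_i^j$ therefore stay close to $\bar a_i$. They are uniformly linearly independent, and $\Pi^j$ is a Lipschitz function of them.

A direct calculation gives

$$G_{z^{j+1},b_i^{j+1}}(y)-G_{z^j,b_i^j}(y)=\langle\zeta_i^j,y-z^j\rangle+\gamma_i^j,$$

where

$$\gamma_i^j=-\langle b_i^j+\zeta_i^j,h^j\rangle-\tfrac\kappa2\|h^j\|^2=O(\delta_jr_j). \tag{3.4}$$

Fix a smooth function $\psi$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Set

$$g_i(y)=\bar g_i(y)+\sum_{j\ge j_0}\psi\Big(\frac{y-z^j}{r_j}\Big)\big(\langle\zeta_i^j,y-z^j\rangle+\gamma_i^j\big). \tag{3.5}$$

The $j$-th term has $C^2$ norm $O(\delta_j/r_j)=O(j^{-2})$. Hence $g\in\mathcal P$ if $j_0$ is large.

Let $B_j$ be the open ball with center $z^j$ and radius $r_j$. Since $\delta_j+r_{j+1}<r_j/2$, the closure of $B_{j+1}$ lies in the ball of radius $r_j/2$ about $z^j$. So the sum (3.5), stopped at level $j$, equals $G_{z^{j+1},b_i^{j+1}}$ on $B_{j+1}$.

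At the point $z=\lim z^j$ we obtain $g_i(z)=0$, $\nabla g_i(z)=\lim b_i^j$, and $\nabla f(z)+\sum_i\nabla g_i(z)=0$. Thus $z=x^*$. Consequently

$$x^*\in B_j,\qquad \nabla g_i(y)=b_i^j+O(r_j)\quad\text{for }y\in B_j. \tag{3.6}$$

**Step 2.** Fix a method as in the theorem, with constants $T$ and $\Lambda$. Let $\tau_j$ be the first $k$ with $p^k\in B_j$, or $\infty$ if there is none. These times are nondecreasing in $j$. By Lemma 2.1, each state and each projection depends continuously on the random data, so the events below are measurable.

We need two facts about runs on two problems of the form (3.5). Primes refer to the second run.

*(a) Suppose the data agree at all levels below $j$. If either of $P_i(q)$ and $P_i'(q)$ lies outside $B_j$, then they are equal. Hence $\tau_j=\tau_j'$, the states agree for $k\le\tau_j$, and the outputs agree for $k<\tau_j$.*

Indeed, $B_j=B_j'$, and $g_i,g_i'$ have the same values and gradients outside this ball. The assertion follows from Lemma 2.1(iii).

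*(b) Consider at most $w$ consecutive steps, ending with step $k_1$. Suppose the states at their beginning differ by at most $\eta$. Suppose also that at each of these steps*

$$\|P_{i_k}(q^k)-P_{i_k}'(q^k)\|\le\eta\qquad\text{or}\qquad\|p^k-p'^k\|\le\eta.$$

*Then $\|q^k-q'^k\|$ and $\|p^k-p'^k\|$ are at most $\Lambda_{k_1}^{3w}\eta$ throughout.*

To prove this, enlarge $\Lambda$ once and for all so that $\Lambda\ge K+2$, where $K$ is the constant of Lemma 2.1(iii). Let $u_k=\max\{\eta,\|s^k-s'^k\|\}$. The queries differ by at most $\Lambda_ku_k$, and the projections by at most $(K\Lambda_k+1)u_k$. Thus $u_{k+1}\le\Lambda_k^3u_k$, which gives (b).

**Step 3.** For a level $J$ with $\tau_{J+1}<\infty$, write

$$w=\tau_{J+1}-\tau_J+T,\qquad \Gamma=J^\sigma\Lambda_{\tau_{J+1}}^{3w}.$$

Call $J$ *fast* if

$$\tau_{J+1}\le J^2\qquad\text{and}\qquad w^2\log\Lambda_{\tau_{J+1}}\le\frac{L_J}{100d}. \tag{3.7}$$

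For a fast level, $w\le\sqrt{L_J}$, so $w\log J=o(L_J)$. When $J$ is large it follows that

$$w\log\Gamma\le\frac{L_J}{25d},\qquad\text{and in particular}\qquad \Gamma\le1/r_J. \tag{3.8}$$

Our aim in Steps 4 and 5 is the estimate

$$\Pr(J\text{ is fast})\le KJ^{4-\sigma}+e^{-L_J/3}\qquad\text{for large }J. \tag{3.9}$$

By (a), this event depends only on the data at levels up to $J$. *In Steps 4 and 5 we therefore set the data at all higher levels to zero.*

Call a step $k\in[\tau_J,\tau_{J+1}]$ *long for $C_i$* if

$$i_k=i,\qquad p^k\in B_J,\qquad \|q^k-\nabla f(p^k)\|\ge\Gamma^{-2}.$$

**Step 4.** We bound the probability that $J$ is fast and some set has no long step.

Fix $i$, an integer $k_1\le J^2$, and the data below level $J$. These data determine $\tau_J$ and $s^{\tau_J}$. Drop the superscript $J$. The pair $(h,\zeta)$ is uniformly distributed on the product $W$ of an ellipsoid and a cube, and

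$$\operatorname{vol}W\ge K^{-1}\delta_J^{n-m}(\delta_Jr_J)^m\delta_J^d. \tag{3.10}$$

Let $E\subseteq W$ be the set on which $J$ is fast, $\tau_{J+1}=k_1$, and no step is long for $C_i$. The numbers $w$ and $\Gamma$ are constant on $E$.

Suppose two points of $E$ give the same $(\zeta_l,\gamma_l)$ for every $l\ne i$. Then the two problems have the same sets $C_l$, $l\ne i$, while $|g_i-g_i'|\le Kr_J^2$.

Consider a step $k\in[\tau_J,k_1]$. If $i_k\ne i$ or $p^k\notin B_J$, the two projections of $q^k$ coincide. Otherwise the correction is shorter than $\Gamma^{-2}$. In that case Lemma 2.1(iv) and (3.8) show that the two projections of $q^k$ differ by at most $Kr_J/\Gamma$. By (b),

$$\|p^{k_1}-p'^{k_1}\|\le Kr_JJ^{-\sigma}=Kr_{J+1}.$$

These two points lie within $r_{J+1}$ of $z+h$ and $z+h'$, respectively. Hence

$$\|h-h'\|\le Kr_{J+1}. \tag{3.11}$$

Now change variables by

$$\Psi(h,\zeta)=\big(\Pi h,\ \langle b_i,h\rangle,\ (\zeta_l,\gamma_l)_{l\ne i}\big).$$

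The first component is regarded as an element of the range of $\Pi$, so both sides have dimension $mn$.

The derivative of $\Psi$ at the origin has a uniformly bounded inverse. Indeed, by (3.4) the linear part of $\gamma_l$ is $-\langle b_l,h\rangle$. The linear part of $\Psi$ thus determines $h$, and then the missing $\zeta_i$ through the linearization of (3.3). On the convex set $W$ we have $D\Psi=D\Psi(0)+O(\delta_J)$. For large $J$, the map $\Psi$ is therefore injective on $W$, with Jacobian at least $1/K$ in absolute value.

The components of $\Psi$ after the first range over a box of volume at most $K(\delta_Jr_J)^m\delta_J^d$. When they are fixed, (3.11) confines the first component of a point of $\Psi(E)$ to a set of diameter $Kr_{J+1}$. By Fubini's theorem, (3.10), and $n>m$,

$$\frac{\operatorname{vol}E}{\operatorname{vol}W}\le K(r_{J+1}/\delta_J)^{n-m}\le KJ^{2-\sigma}.$$

Summing over $i$ and $k_1$ gives the first term of (3.9).

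**Step 5.** We bound the probability that $J$ is fast and every set has a long step. This is where the storage bound is used. Condition on all the vectors $\theta^j$.

Let $k_0$ be the last index not exceeding $\tau_J$ with $M_{k_0}\le d-1$. The interval $[k_0,\tau_{J+1}]$ contains at most $w$ steps. The *depth* of a step $k$ is the largest $D\in[j_0,J]$ with $p^k\in B_D$, or $j_0-1$ if there is none.

Associate with the run a *record*, consisting of:

* the times $\tau_J$ and $\tau_{J+1}$, and the first long step for each set;
* the depths of all the steps in $[k_0,\tau_{J+1}]$;
* the cell containing $s^{k_0}$ in a fixed cubic grid of side $r_J$.

By (3.7), $\|s^{k_0}\|\le e^{L_J/(100d)}$. The number of records is therefore at most

$$(J^2+1)^{m+2}(J+1)^{\sqrt{L_J}}\big(4e^{L_J/(100d)}/r_J\big)^{d-1}\le\exp\big((d-0.99+o(1))L_J\big). \tag{3.12}$$

Fix a record; it determines $w$ and $\Gamma$. Call a level $j\in[j_0,J-1]$ *clear* if $r_j\le\Gamma^{-3}$ and every recorded depth $D$ satisfies

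$$D<j\qquad\text{or}\qquad r_D\le r_j\Gamma^{-3}.$$

We claim that if two runs have this record and have the same data below a clear level $j$, then

$$\|\zeta^j-\zeta'^j\|\le Kr_{j+1}\le j^{3-\sigma}\delta_j. \tag{3.13}$$

The second inequality holds once $j_0\ge K$. To prove the first, we check the hypotheses of (b) on $[k_0,\tau_{J+1}]$ with $\eta=Kr_j\Gamma^{-3}$.

The depth $J$ is recorded, so $r_J\le r_j\Gamma^{-3}$. The states at time $k_0$ lie in one cell and hence differ by at most $\eta$.

At a step of depth $D<j$, the two projections of $q^k$ coincide by (a).

Consider a step of depth $D\ge j$. For $l\ge j$, both $b_i^l$ and $b_i'^l$ are within $O(\delta_j)$ of $b_i^j$, so $\|\Pi^l-\Pi'^l\|\le K\delta_j$. The vectors $\theta^l$ are common to the two runs. Thus (3.2) gives $\|z^D-z'^D\|\le K\delta_j\sum_{l\ge j}\delta_l\le Kr_j^2$, and

$$\|p^k-p'^k\|\le2r_D+Kr_j^2\le\eta.$$

We may now apply (b). The queries, the projections, and hence the corrections of the two runs differ by at most $Kr_jJ^{-\sigma}\Gamma^{-2}$.

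At the recorded long step for $C_i$, both corrections have length at least $\Gamma^{-2}$. Their unit directions therefore differ by at most $Kr_jJ^{-\sigma}\le Kr_{j+1}$. The projections at that step lie in $B_J\subseteq B_{j+1}$ and $B_J'\subseteq B_{j+1}'$. By (3.6),

$$\frac{b_i^{j+1}}{\|b_i^{j+1}\|}-\frac{b_i'^{j+1}}{\|b_i'^{j+1}\|}=O(r_{j+1}),\qquad i=1,\dots,m.$$

Also $z^{j+1}=z'^{j+1}$, so $\sum_ib_i^{j+1}=\sum_ib_i'^{j+1}$. Uniform linear independence shows that the lengths agree up to $O(r_{j+1})$ as well. Since $b_i^{j+1}-b_i'^{j+1}=\zeta_i^j-\zeta_i'^j$, this proves (3.13).

Thus, for a given record and given earlier data, $\zeta^j$ is confined at each clear level to a cube of side $j^{3-\sigma}\delta_j$. Integrate successively over $\zeta^J,\zeta^{J-1},\dots,\zeta^{j_0}$. Since $\sigma=12d$, the probability of the record is at most

$$\prod_{j\text{ clear}}j^{(3-\sigma)d}=\exp\Big(-\big(d-\tfrac14\big)\sum_{j\text{ clear}}(L_{j+1}-L_j)\Big). \tag{3.14}$$

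If $j$ is not clear, then $L_j$ lies in $[0,3\log\Gamma]$ or in $[L_D-3\log\Gamma,L_D]$ for one of at most $w$ recorded depths. Moreover, $L_{j+1}-L_j\le\log\Gamma$. By (3.8),

$$\sum_{j\text{ not clear}}(L_{j+1}-L_j)\le4(w+1)\log\Gamma\le\frac{8L_J}{25d}.$$

The sum over all $j\in[j_0,J-1]$ is $L_J-L_{j_0}$. Hence (3.14) is at most $\exp(-(d-0.57-o(1))L_J)$. Multiplying by (3.12) gives $\exp(-(0.42-o(1))L_J)$, uniformly in the vectors $\theta^j$. This establishes (3.9).

**Step 6.** Return to the full random problem (3.5). By (a), the outputs $y^k$ with $k<\tau_J$ depend only on the data below level $J$.

If such an output is within $r_{J+1}$ of $x^*$, it is within $2r_{J+1}$ of $z^J+h^J$. This confines $\Pi^J\theta^J$ to a prescribed ball of radius $2r_{J+1}$, an event of conditional probability at most $KJ^{2-\sigma}$. Sum this bound over $k\le J^2$. Together with (3.9) and the Borel–Cantelli lemma, it shows that almost surely, for all large $J$,

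$$J\text{ is not fast},\qquad\text{and}\qquad\|y^k-x^*\|\ge r_{J+1}\ \text{ whenever }k<\tau_J\text{ and }k\le J^2. \tag{3.15}$$

Fix a problem with this property. For large $k$, put

$$J=\big\lceil A_0(k^{2+\beta}/\log k)^{1/3}\big\rceil,$$

where $A_0$ will be chosen shortly. Then $(J/2)^2\ge k$ and $J=o(k)$.

Suppose that $\tau_J\le k$. Every level $j\in[J/2,J)$ then satisfies the first condition of (3.7), so it violates the second. Therefore

$$\tau_{j+1}-\tau_j+T\ge\Big(\frac{L_j}{100d\log\Lambda_k}\Big)^{1/2}\ge c\,(Jk^{-\beta}\log k)^{1/2},$$

where $c>0$ depends on $\Lambda$ but not on $A_0$. Summing over at least $J/3$ levels gives

$$k+TJ\ge\tfrac c3A_0^{3/2}k.$$

This is impossible for large $k$ if $cA_0^{3/2}=6$. With that choice $\tau_J>k$, and (3.15) gives $\|y^k-x^*\|\ge r_{J+1}\ge\exp(-\sigma J\log J)$. This is (3.1). □

## 4. Sharpness

**Theorem 4.1.** *Under the assumptions of Section 2, for each $\beta\in[0,1]$ there are a constant $c>0$ and a $\beta$-stable projection method, with $M_k\le3n+2m$ for all $k$, such that*

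$$\|y^k-x^*\|\le K\exp\big(-ck^{(2+\beta)/3}\big)$$

*on every problem in $\mathcal P$. For $6\le m<n$, the exponent $(2+\beta)/3$ in Theorem 3.1 is therefore sharp.*

The method recomputes each normal when it is needed and applies a Newton step with a fixed matrix. Put $\bar u_i=\bar a_i/\|\bar a_i\|$ and $H_i=\kappa(I-\bar u_i\bar u_i^{\mathsf T})$. Define a linear map on $\mathbb R^n\times\mathbb R^m$ by

$$\mathcal A(\xi,\mu)=\Big(\big(\nabla^2f(\bar x)+\sum_iH_i\big)\xi+\sum_i\mu_i\bar u_i,\ \ (\langle\bar u_i,\xi\rangle)_i\Big).$$

It is invertible, because its upper left block is positive definite and the $\bar u_i$ are linearly independent. A constant $t_0>0$ will be fixed in the proof.

**Algorithm 4.2.**

1. **Stored data:** a pair $(x,\lambda)\in\mathbb R^{n+m}$, an accumulator $F\in\mathbb R^{n+m}$, and a vector $v\in\mathbb R^n$. The output is the current $x$.

2. **Initialization:** $x=\bar x$ and $\lambda_i=\|\bar a_i\|$.

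3. **Round $l=1,2,\dots$:** Put $w=\lceil l^{(1-\beta)/(2+\beta)}\rceil$, $t=t_02^{-l/w}$, and $F=(\nabla f(x),0)$. For $i=1,\dots,m$, perform 3.1–3.3.

   3.1. Set $v=t\bar u_i$, and repeat $w+1$ times:
   $$p=P_i(\nabla f(x)+v),\qquad a=\nabla f(x)+v-\nabla f(p),\qquad v\leftarrow\frac{t\,a}{\max\{\|a\|,t/2\}}.$$

   3.2. During the last repetition, add $H_i(x-p)$ to the first block of $F$. Add $\langle\bar u_i,x-p\rangle$ to the $i$-th entry of its second block.

   3.3. In each of $w$ further steps, multiply $v$ by $2^{l/w^2}$. Then add $\lambda_iv/t_0$ to the first block of $F$.

4. **End of the round:** Replace $(x,\lambda)$ by $(x,\lambda)-\mathcal A^{-1}F$.

A step that needs no projection makes a dummy query, which is counted.

*Proof of Theorem 4.1.* We show by induction that round $l$ begins with

$$\|(x,\lambda)-(x^*,\lambda^*)\|\le\rho:=K_0\varepsilon2^{-l}.$$

By Lemma 2.1(ii), this holds for $l=1$ with a suitable $K_0$.

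In 3.1, put $e=\|v/t-N_i(x^*)\|$. Initially $\|v\|=t$ and $e=e_0=O(\varepsilon)$. Since $P_i(\nabla f(x^*)+tN_i(x^*))=x^*$, we have

$$\|p-x^*\|\le K(\rho+te),\qquad\|a-v\|\le K(\rho+te). \tag{4.1}$$

If the last bound is at most $t/2$, then $\|a\|\ge t/2$, the point $p$ lies on $\operatorname{bd}C_i$, and the new $v$ is $tN_i(p)$. The new value of $e$ is then at most $K_1(\rho+te)$, with $K_1$ independent of $t_0$.

Choose $t_0=1/(2K_1)$. After $s$ repetitions we obtain

$$e\le2K_1\rho+2^{-sl/w}e_0.$$

In particular, $e$ remains $O(\varepsilon)$. Also $\rho/t\le K_0\varepsilon/t_0$. For small $\varepsilon$, the required bound $t/2$ in (4.1) therefore holds inductively at every repetition.

After $w$ repetitions $e=O(\rho)$. The last repetition thus gives a point $p_i\in\operatorname{bd}C_i$ with $\|p_i-x^*\|=O(\rho)$. After 3.3 we have $v=t_0N_i(p_i)$, so the round ends with

$$F=\Big(\nabla f(x)+\sum_i\big[\lambda_iN_i(p_i)+H_i(x-p_i)\big],\ \ (\langle\bar u_i,x-p_i\rangle)_i\Big).$$

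The points $x$, $x^*$ and $p_i$ lie within $O(\varepsilon)$ of $\bar x$. In that neighborhood,

$$\nabla^2f=\nabla^2f(\bar x)+O(\varepsilon),\qquad N_i=\bar u_i+O(\varepsilon),\qquad\lambda_i^*DN_i=H_i+O(\varepsilon).$$

Since $g_i(p_i)=g_i(x^*)=0$, we also have $\langle\bar u_i,p_i-x^*\rangle=O(\varepsilon\rho)$. Subtracting the optimality condition of Lemma 2.1(ii), we find

$$F=\mathcal A(x-x^*,\lambda-\lambda^*)+O(\varepsilon\rho).$$

The new error is $O(\varepsilon\rho)$, which is at most $\rho/2$ for small $\varepsilon$. This completes the induction.

The number of steps in round $l$ is of order $l^{(1-\beta)/(2+\beta)}$. During that round, $k+1$ is therefore of order $l^{3/(2+\beta)}$. This gives the stated rate.

It remains to check stability. The states are bounded. The map $a\mapsto ta/\max\{\|a\|,t/2\}$ is twice the orthogonal projection onto a ball, so it is $2$-Lipschitz for every $t$. Thus all operations are uniformly Lipschitz, except possibly the multiplications in 3.3. Their factors $2^{l/w^2}$ satisfy

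$$l/w^2\le l^{3\beta/(2+\beta)}=O((k+1)^\beta).$$

Hence the method is $\beta$-stable. Finally, $3n+2m<5n\le(m-1)n$ when $6\le m<n$. □

## 5. Comparisons and interpretation

Proposition 2.4 and Theorem 3.1 show that, for each $\beta<1$, the least storage of a $\beta$-stable method converging linearly on $\mathcal P$ is exactly $(m-1)n$. No degeneracy is involved. The problems have strongly convex $C^2$ constraints, linearly independent active normals, positive multipliers, and a known feasible ball in the interior of $\operatorname{dom}f$. They satisfy the constraint qualifications of both [2] and [7].

The proof also supports the geometric interpretation in [7]. By Step 4, a method that advances quickly must keep producing an accurate supporting half-space for every set. Dykstra's algorithm does so from memory, whereas Algorithm 4.2 rebuilds the half-spaces. With corrections of length about $2^{-w}$, it obtains about $w^2$ digits of a normal in $w$ projections. For $\beta=0$, restoring the normal to full length takes another $w$ steps. The $l$-th digit of the solution then costs about $\sqrt l$ steps, which explains the exponent $2/3$.

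The closest earlier results with an exact threshold are the minimal lifting theorems. Ryu [16], for three operators, and Malitsky and Tam [11], in general, proved that a frugal resolvent splitting for $m$ monotone operators needs $m-1$ stored vectors. Morin, Banert and Giselsson [14] extended this theory to schemes with forward evaluations. These theorems assume constant linear coefficients, one evaluation of each operator per iteration, and an exact encoding of solutions by fixed points. Theorem 3.1 makes none of these assumptions. It uses only projections onto convex sets, and it bounds the rate attainable below the threshold.

A second line of work, prompted by Woodworth and Srebro [18], counts bits of memory for algorithms with subgradient or separation oracles. It includes Marsden, Sharan, Sidford and Valiant [12], Blanchard, Zhang and Jaillet [4], Blanchard [3], and Menart, Nikolov and Shamir [13]. Yu and Blanchard [19] obtain query bounds at high accuracy that are superlinear in the number of digits. These results need no continuity assumption, so ours does not contain them. They concern nonsmooth objectives or very small feasible sets, and they give asymptotic memory bounds rather than an exact threshold.

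The general plan of Step 5, showing that a small state and a short stretch of queries cannot encode a random instance, is familiar from [12]. Hiding information in nested neighborhoods goes back to Nemirovsky and Yudin [15].

The results have the following limits. The stability hypothesis cannot be dropped, since Theorem 4.1 with $\beta=1$ gives linear convergence with $3n+2m$ numbers. Methods that branch discontinuously on computed values are outside Definition 2.2. The sets in (3.5) are only shown to be $C^2$, and we make no claim for smoother classes or for $m\ge n$. Algorithm 4.2 uses the reference balls and is intended only to establish sharpness. Finally, a factor $(\log k)^{2/3}$ remains between the exponents in Theorems 3.1 and 4.1.

## References

[1] H. H. Bauschke: The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, Journal of Mathematical Analysis and Applications 202 (1996) 150–159.

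[2] H. H. Bauschke, A. S. Lewis: Dykstra's algorithm with Bregman projections: a convergence proof, Optimization 48 (2000) 409–427.

[3] M. Blanchard: Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720, 2024.

[4] M. Blanchard, J. Zhang, P. Jaillet: Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal, arXiv:2302.04963, 2023.

[5] J. P. Boyle, R. L. Dykstra: A method for finding projections onto the intersection of convex sets in Hilbert spaces, Lecture Notes in Statistics 37, Springer (1986) 28–47.

[6] L. M. Bregman: The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics 7 (1967) 200–217.

[7] L. M. Bregman, Y. Censor, S. Reich: Dykstra's algorithm as the nonlinear extension of Bregman's optimization method, Journal of Convex Analysis 6 (1999) 319–333.

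[8] Y. Censor, S. Reich: The Dykstra algorithm with Bregman projections, Communications in Applied Analysis 2 (1998) 407–419.

[9] R. L. Dykstra: An algorithm for restricted least squares regression, Journal of the American Statistical Association 78 (1983) 837–842.

[10] Z.-Q. Luo, P. Tseng: Error bounds and convergence analysis of feasible descent methods: a general approach, Annals of Operations Research 46 (1993) 157–178.

[11] Y. Malitsky, M. K. Tam: Resolvent splitting for sums of monotone operators with minimal lifting, Mathematical Programming 201 (2023) 231–262.

[12] A. Marsden, V. Sharan, A. Sidford, G. Valiant: Efficient convex optimization requires superlinear memory, arXiv:2203.15260, 2022.

[13] M. Menart, A. Nikolov, O. Shamir: Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.

[14] M. Morin, S. Banert, P. Giselsson: Frugal splitting operators: representation, minimal lifting, and convergence, arXiv:2206.11177, 2022.

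[15] A. S. Nemirovsky, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[16] E. K. Ryu: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, Mathematical Programming 182 (2020) 233–273.

[17] X. Wang, T. K. Pong: Convergence rate analysis of a Dykstra-type projection algorithm, arXiv:2301.03026, 2023.

[18] B. Woodworth, N. Srebro: Open problem: the oracle complexity of convex optimization with limited memory, arXiv:1907.00762, 2019.

[19] J. Yu, M. Blanchard: Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.
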